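# E-power, Chi-Square and Sample Size with Non-Convex Parameter Sets: a Dimension-Free Equivalence under Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations a poll needs when the error level is fixed, the candidates are many, and the hypotheses have no convenient shape. We treat arbitrary composite null and alternative hypotheses. We assume that observations are i.i.d. with independent coordinates and that, in each coordinate, all laws lie between a fixed measure and $\kappa$ times that measure. This covers multivariate Bernoulli data with parameters bounded away from $0$ and $1$.

First, we turn any square-integrable statistic $f$ of $t$ observations into a statistic $T\ge0$ of $\lceil80\kappa\rceil t$ observations such that $(\mathbb Ef)^2\le1/\mathbb E[1/T]\le\mathbb ET\le\mathbb Ef^2$ under all these laws at once. It follows that the best worst-case e-power and the smallest Hellinger, Kullback–Leibler and chi-square divergences between mixtures agree up to this factor in the sample size. The factor depends neither on the dimension nor on the hypotheses, and it must grow linearly in $\kappa$. Then, at levels $\alpha\le1/16$, we determine the minimax size of capped and sequential tests up to a factor $O(\kappa)$. Finally, for a simple alternative, we reduce the problem to a quadratic programme with an explicit kernel, give a Frank–Wolfe algorithm for it, and work out an example in Copeland voting.

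## 1 Introduction

A pollster has to decide how many people to call. For a referendum the calculation is classical. For an election decided from pairwise comparisons it is not. With $N$ candidates there are $D=\binom N2$ unknown probabilities, and the set on which a given candidate wins can have exponentially many convex pieces.

Tuynman and Mathieu (2026) approach this problem with e-values. They construct the test supermartingale with the best Bayesian growth rate and compute it by a Frank–Wolfe algorithm in dimension $2^D$. Their sample size bounds involve a projection computed on one observation, and they contain terms that grow with $D$. This leaves two basic questions. What is the best sample size for a non-convex set at a fixed level? And does maximising an expected logarithm, the *e-power*, lead to that sample size?

Our goal is to answer both questions up to a constant, assuming only independence and a bound $\kappa$ on the likelihood ratios of each coordinate. Write $m=\lceil80\kappa\rceil$.

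We first construct a transformation of statistics that multiplies the sample size by $m$ and does not use the unknown parameter (Theorem 1). Applied to an e-variable, it gives another e-variable for the same null. If the first has e-power $g(\theta)$, the level-$\alpha$ test based on the second has type II error at most $e^{-g(\theta)}/\alpha$, simultaneously for all $\theta$ in the model.

We then deduce that the usual measures of evidence between two composite hypotheses agree up to the factor $m$ in the sample size (Theorem 2). For $\alpha\le1/16$, they give the minimax size of capped and fixed confidence tests up to constants (Theorems 3 and 4). In particular, the standard lower bound method, which bounds the chi-square divergence between two mixtures, loses at most a factor $O(\kappa)$ when the mixtures are chosen optimally.

Finally, for a simple alternative, we express the optimal e-power through pairwise overlaps of null parameters, with the same factor $m$ (Theorem 5). In a Copeland election, the resulting sample size can exceed the usual asymptotic value by a factor of order $\sqrt N$.

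**Prior works in sequential testing with e-values.** The growth criteria GRO and GROW and their Kullback–Leibler duals are due to Grünwald et al. (2024), with general versions in Larsson et al. (2025) and Ram et al. (2026). Agrawal and Ramdas (2025), Ram and Ramdas (2026) and Degenne and Serré (2026) identify optimal rates for a fixed problem as $t\to\infty$ or $\alpha\to0$. Those results have sharp constants, while ours hold uniformly over problems at finite $t$ and $\alpha$. Forré (2026) shows that e-power and the type II error exponent are different criteria. We show that in bounded product models a constant factor in the sample size closes the gap.

**Prior works in minimax testing.** Testing two sets reduces to comparing their mixtures (Le Cam, 1986). For convex parameter sets in several classical models, a closest pair of parameters is enough (Goldenshluger et al., 2015). For non-convex sets, lower bounds usually come from a chi-square computation (Ingster and Suslina, 2003; Addario-Berry et al., 2010; Cai and Low, 2011). Matching tests are then found case by case, as discussed by Jia and Polyanskiy (2025).

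The result closest to ours is Theorem 2 of arXiv:2612.47594. For a set of Gaussian shifts tested against zero, it compares the Hellinger affinity with the smallest second moment of a mixture, with a sharp constant. We work on general sample spaces, and both of our hypotheses may be composite.

**Related works on reverse hypercontractivity.** For Gaussian shifts, the analogue of Theorem 1 with $m=4$ follows from the inequality of Borell (1982), because Gaussian noise can be added without knowing the mean. Mossel et al. (2013) prove reverse hypercontractivity on general product spaces, but their operator resamples from the law of the data, which a test does not know. Liu et al. (2020) replace that law by a dominating measure. At a fixed noise rate, this inflates expectations by a factor exponential in the number of variables. We borrow the idea of a reference measure, but use it in a variance term that does not inflate expectations at all.

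## 2 Statistical tests in bounded product models

We observe i.i.d. vectors $X^1,X^2,\dots$ in $\mathcal X_1\times\dots\times\mathcal X_D$, where each $\mathcal X_d$ is a countably generated measurable space. We write $X^{:t}=(X^1,\dots,X^t)$.

**Definition 1 (Bounded product model).** Fix $\kappa\ge1$ and finite measures $R_1,\dots,R_D$. The model $\mathcal P$ is the set of product probability measures $P=P_1\otimes\dots\otimes P_D$ such that
$$R_d\le P_d\le\kappa R_d\qquad\text{for all }d.$$

Throughout, $m=\lceil80\kappa\rceil$. The hypotheses $\mathcal H_0=\{P_\lambda:\lambda\in\Theta_0\}$ and $\mathcal H_1=\{P_\theta:\theta\in\Theta_1\}$ are arbitrary non-empty subsets of $\mathcal P$.

With $R=\bigotimes_dR_d$, the density of any $P^{\otimes t}$ with respect to $R^{\otimes t}$ lies in $[1,\kappa^{tD}]$. All laws in the model thus have the same null sets and the same square-integrable statistics.

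**Example 1 (Preference matrices).** Let $D=\binom N2$, and let coordinate $(i,j)$ be a Bernoulli variable recording whether $i$ is preferred to $j$. Parameters in $[\varepsilon,1-\varepsilon]^D$ form a bounded product model with $R_d(\{0\})=R_d(\{1\})=\varepsilon$ and $\kappa=(1-\varepsilon)/\varepsilon$. This is the setting of Tuynman and Mathieu, and it accommodates any rule that depends on the preference matrix.

**Example 2 (General densities).** With $D=1$ there is no independence assumption within an observation. The model then covers any class of densities lying between two positive constants, with no smoothness requirement. The sample space may be infinite, or it may be the set of complete rankings.

## 3 E-values for arbitrary parameter sets

### 3.1 Different measures of evidence

An e-variable for $\mathcal H_0$ is a statistic $E\ge0$ with $\mathbb E_\lambda E\le1$ for all $\lambda\in\Theta_0$. An e-process is an adapted sequence that is an e-variable at every stopping time. The best worst-case e-power on $t$ observations is
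$$G(t)=\sup_E\ \inf_{\theta\in\Theta_1}\mathbb E_\theta\log E(X^{:t}),$$
where $E$ ranges over e-variables for $\mathcal H_0$.

For finitely supported priors $W_0$ on $\Theta_0$ and $W_1$ on $\Theta_1$, let $p_0$ and $p_1$ be the mixture densities of $X^{:t}$ with respect to $R^{\otimes t}$. Define
$$H(t)=\inf_{W_0,W_1}-2\log\int\sqrt{p_0p_1},\qquad K(t)=\inf_{W_0,W_1}\int p_1\log\frac{p_1}{p_0},\qquad \chi(t)=\inf_{W_0,W_1}\log\int\frac{p_1^2}{p_0}.$$
We write $G',K',\chi'$ for the same quantities with the hypotheses exchanged. The quantity $H$ is symmetric. Jensen's inequality gives
$$H(t)\le K(t)\le\chi(t),\qquad G(t)\le K(t).\tag{1}$$
The difficulty is to reverse these inequalities. A large value of $\chi$ may come entirely from samples that are almost never observed.

### 3.2 The stabilised statistic

A statistic $f(X^{:t})$ has $tD$ independent arguments, one for each observation $s$ and coordinate $d$. Given $mt$ observations, we assign to argument $i=(s,d)$ the block
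$$B_i=\big(X_d^{(s-1)m+1},\dots,X_d^{sm}\big).$$
For functions $g,h$ on $\mathcal X_d$ and a block $B$, set
$$M_B(g,h)=\tfrac12\,\bar g\,\bar h+\tfrac12\,\overline{gh}+\gamma\,C_d(g,h),\qquad\gamma=\frac{m-1}{2m}.\tag{2}$$
A bar denotes the average over $B$. The last term is $C_d(g,h)=\int(g-g_R)(h-h_R)\,dR_d$, where $g_R$ is the mean of $g$ under the normalised measure $R_d$.

The idea is that averaging removes part of the variance of $g$ from its second moment. We spend the amount saved on the last term of (2), which is present whichever values are observed. Averaging alone would not suffice, since an average can vanish with positive probability.

**Definition 2 (Stabilised statistic).** For square-integrable $f$, let
$$T_f(X^{:mt})=(M_{B_1}\otimes\dots\otimes M_{B_{tD}})(f,f).$$
In particular, if $f=\sum_jw_j\prod_i\varphi_{j,i}(x_i)$ is a finite sum of products, then
$$T_f=\sum_{j,k}w_jw_k\prod_iM_{B_i}(\varphi_{j,i},\varphi_{k,i}).\tag{3}$$

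Appendix A gives the construction for general $f$, which shows that $T_f\ge0$.

**Theorem 1 (Stabilisation).** For every square-integrable $f(X^{:t})$ and every $P\in\mathcal P$,
$$\mathbb E_PT_f\le\mathbb E_Pf^2\qquad\text{and}\qquad\mathbb E_P\Big[\frac1{T_f}\Big]\le\frac1{(\mathbb E_Pf)^2}.$$

The proof is in Appendix A. Since $T_f$ does not depend on $P$, we can use the first inequality on the null and the second on the alternative.

**Corollary 1 (From e-power to power).** If $E(X^{:t})$ is an e-variable for $\mathcal H_0$, so is $S=T_{\sqrt E}$. For every $P_\theta\in\mathcal P$ and every $\alpha\in(0,1)$,
$$P_\theta(S<1/\alpha)\le\frac1{\alpha\,(\mathbb E_\theta\sqrt E)^2}\le\frac{\exp(-\mathbb E_\theta\log E)}\alpha.$$

*Proof.* Apply Theorem 1, then Markov's inequality to $1/S$, then Jensen's inequality. ∎

No separation between the hypotheses is needed here. The corollary applies, for instance, to the posterior optimal e-value of Tuynman and Mathieu at any fixed time.

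### 3.3 Equivalence of the measures of evidence

To choose $f$, we use the dual form of the chi-square divergence.

**Lemma 1.** We have
$$e^{\chi(t)}=\max_f\frac{(\inf_{\theta\in\Theta_1}\mathbb E_\theta f)^2}{\sup_{\lambda\in\Theta_0}\mathbb E_\lambda f^2},$$
where $f(X^{:t})$ ranges over square-integrable statistics with $\inf_\theta\mathbb E_\theta f>0$. Moreover, $\chi$ is non-decreasing and $\chi(s+t)\ge\chi(s)+\chi(t)$.

The proof is in Appendix B.

**Theorem 2 (Equivalence).** For all $\mathcal H_0,\mathcal H_1\subset\mathcal P$ and all $t$, there is a statistic $S_t(X^{:mt})\ge0$ such that
$$\sup_{\lambda\in\Theta_0}\mathbb E_\lambda S_t\le1,\qquad\sup_{\theta\in\Theta_1}\mathbb E_\theta[1/S_t]\le e^{-\chi(t)}.\tag{4}$$
If $F$ and $\tilde F$ are any two of $G,G',H,K,K',\chi,\chi'$, then
$$F(t)\le\tilde F(mt).$$

*Proof.* Take a maximiser $f$ in Lemma 1, normalised so that $\sup_\lambda\mathbb E_\lambda f^2=1$. By Theorem 1, $S_t=T_f$ satisfies (4).

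Jensen's inequality gives $\mathbb E_\theta\log S_t\ge\chi(t)$, so $G(mt)\ge\chi(t)$. The statistic $e^{\chi(t)}/S_t$ is an e-variable for $\mathcal H_1$, and its expected logarithm is at least $\chi(t)$ on $\mathcal H_0$. Hence $G'(mt)\ge\chi(t)$. For any mixtures on $mt$ observations, Cauchy–Schwarz gives
$$\Big(\int\sqrt{p_0p_1}\Big)^2\le\int S_t\,p_0\int\frac{p_1}{S_t}\le e^{-\chi(t)},$$
so $H(mt)\ge\chi(t)$.

Exchanging the hypotheses gives the same three bounds with $\chi'(t)$. By (1) and its exchanged version, all seven quantities lie between $\min\{G,G',H\}$ and $\max\{\chi,\chi'\}$. ∎

**The factor must be linear in $\kappa$.** Let $\kappa>1$, $\mathcal H_0=\{\mathrm{Ber}(p)\}$ and $\mathcal H_1=\{\mathrm{Ber}(\kappa p)\}$. For small $p$, both laws belong to the model with $R(\{1\})=p$ and $R(\{0\})=1-\kappa p$. As $p\to0$,
$$\chi(t)\sim tp(\kappa-1)^2,\qquad H(t)\sim tp(\sqrt\kappa-1)^2.$$
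So Theorem 2 fails for any factor below $(\sqrt\kappa+1)^2$. The same is therefore true of Theorem 1, however $T_f$ is defined.

## 4 Statistical testing with stabilised e-values

We consider tests with a cap on the number of observations, and tests that run until they reach a given confidence. Both are governed by
$$t^\star(\alpha)=\min\{t\ge1:\chi(t)\ge\log(1/\alpha)\},$$
with $\min\emptyset=\infty$. By Theorem 2, using e-power in place of $\chi$ changes $t^\star$ by a factor of at most $m$. By Lemma 1,
$$t^\star(\alpha^c)\le\lceil c\rceil\,t^\star(\alpha)\qquad\text{for }c>0.\tag{5}$$

### 4.1 Capped sample size test

Let $n^\star(\alpha,\beta)$ be the smallest cap for which some test has type I error at most $\alpha$ on $\mathcal H_0$ and type II error at most $\beta$ on $\mathcal H_1$.

**Theorem 3 (Optimal cap).** Let $\mathcal H_0,\mathcal H_1\subset\mathcal P$. If $\alpha\le1/16$ and $\alpha\le\beta\le1/2$, then
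$$\tfrac12\,t^\star(\alpha)\le n^\star(\alpha,\beta)\le2m\,t^\star(\alpha).$$

*Proof.* Let $f(X^{:n})\in[0,1]$ be the rejection probability of such a test. Then $\mathbb E_\theta f\ge1/2$ and $\mathbb E_\lambda f^2\le\alpha$. Lemma 1 gives
$$\chi(n)\ge\log\frac1{4\alpha}\ge\frac12\log\frac1\alpha,$$
so $t^\star(\alpha)\le2n$.

Conversely, take $t=2t^\star(\alpha)$ and reject when $S_t\ge1/\alpha$. By (4) and Markov's inequality, the type I error is at most $\alpha$. The type II error is at most $e^{-\chi(t)}/\alpha\le\alpha$. ∎

The case $\beta<\alpha$ follows by exchanging the hypotheses. One consequence is
$$n^\star(\alpha,\alpha)\le4m\,n^\star(\alpha,1/2).$$
Raising the power from $1/2$ to $1-\alpha$ thus costs a constant factor, where repeating the test would cost a factor of order $\log(1/\alpha)$.

Much weaker tests can be amplified too. Suppose a test on $n$ observations has level $\alpha_0$ and power at least $\delta$. Then $e^{\chi(n)}\ge\delta^2/\alpha_0$. Comparing $S_n$ with $e^{\chi(n)/2}$ gives both errors at most $\sqrt{\alpha_0}/\delta$ on $mn$ observations, however small $\delta$ is.

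### 4.2 Fixed confidence test

A sequential test is a stopping time $\tau$ with a decision on $\{\tau<\infty\}$. It is *$\alpha$-correct* if it stops with the wrong decision with probability at most $\alpha$ under every law in $\mathcal H_0\cup\mathcal H_1$.

**Theorem 4 (Optimal expected stopping time).** Let $\mathcal H_0,\mathcal H_1\subset\mathcal P$.

1. For $\alpha\le1/16$, every $\alpha$-correct test satisfies $\sup_{\theta\in\Theta_1}\mathbb E_\theta\tau\ge t^\star(\alpha)/8$.
2. Suppose $t^\star(1/16)<\infty$. There are e-processes $E$ for $\mathcal H_0$ and $E'$ for $\mathcal H_1$ such that, for every $\alpha\le1/16$, their first passage times $\tau_\alpha$ and $\tau'_\alpha$ to $[1/\alpha,\infty]$ satisfy
$$\sup_{\theta\in\Theta_1}\mathbb E_\theta\tau_\alpha\le9m\,t^\star(\alpha),\qquad\sup_{\lambda\in\Theta_0}\mathbb E_\lambda\tau'_\alpha\le9m\,t^\star(\alpha).$$

The proof is in Appendix C. As in the parallel test of Tuynman and Mathieu, we run both e-processes and reject a hypothesis whose e-process reaches $1/\alpha$ first. This test is $\alpha$-correct, and its worst-case expected size is within a factor $72m$ of the optimum.

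When the hypotheses touch, $t^\star$ is infinite, and the theorem should be applied to regions $\Theta_1^1,\Theta_1^2,\dots$ of the alternative. These could be the sets on which a candidate loses by given margins. Write $t_k^\star$ for the sample size of region $k$, assumed finite, and choose positive weights $w_k$ that sum to one. The e-process $\sum_kw_kE^{(k)}$ reaches $1/\alpha$ no later than $E^{(k)}$ reaches $1/(\alpha w_k)$. By (5), its expected passage time on region $k$ is at most
$$9m\Big\lceil1+\frac{\log(1/w_k)}{\log(1/\alpha)}\Big\rceil t_k^\star(\alpha).$$
Even a test designed for that region alone needs $t_k^\star(\alpha)/8$ observations there in the worst case.

## 5 Computing the e-value: a quadratic programme for simple alternatives

### 5.1 A formula in terms of overlaps

Let $\Theta_1=\{\theta\}$. Then $G(t)$ is the e-power of the GRO e-variable, and $t^\star(\alpha)/8$ bounds from below the expected size at $\theta$ of any procedure that is $\alpha$-correct. Define the overlaps
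$$r_d(\lambda,\lambda')=\mathbb E_\theta\Big[\frac{dP_{\lambda,d}}{dP_{\theta,d}}\,\frac{dP_{\lambda',d}}{dP_{\theta,d}}\Big]-1,\qquad k_t(\lambda,\lambda')=\prod_{d=1}^D\big(1+r_d(\lambda,\lambda')\big)^t.$$
For Bernoulli data,
$$r_d(\lambda,\lambda')=\frac{(\lambda_d-\theta_d)(\lambda'_d-\theta_d)}{\theta_d(1-\theta_d)}.$$
With $W$ ranging over finitely supported priors on $\Theta_0$, set
$$I(t)=\inf_W\log\iint k_t\,dW\,dW,\qquad J(u)=\inf_W\log\iint\exp\Big(u\sum_dr_d\Big)dW\,dW.$$

**Theorem 5 (Optimal e-power for a simple alternative).** For every $\mathcal H_0\subset\mathcal P$, every $P_\theta\in\mathcal P$ and every $t$,
$$I(t)\le G(mt),\qquad G(t)\le I(mt).$$
The first $t$ with $I(t)\ge\log(1/\alpha)$ is within a factor $m$ of $t^\star(\alpha)$. Moreover, $I(t)\le J(t)$ and $J(t/\kappa)\le I(2t)$.

*Proof.* Expanding the square of a mixture likelihood ratio gives $I=\chi'$. This is the identity of Ingster and Suslina (2003). The claims on $G$ and $t^\star$ then follow from Theorem 2.

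We have $1+r_d\in[1/\kappa,\kappa]$. Thus $0<1+r_d\le e^{r_d}$, which gives $I\le J$. Also $|r_d|\le\kappa$, so
$$e^{r_d/\kappa}\le1+r_d/\kappa+r_d^2/\kappa^2.$$
Each coefficient of this polynomial is at most the corresponding coefficient of $(1+r_d)^2$. The comparison persists after taking $t$-th powers and multiplying over $d$. Every monomial in $r_1,\dots,r_D$ is a positive semidefinite kernel, so its double integral is non-negative. Hence $J(t/\kappa)\le I(2t)$. ∎

Up to factors depending only on $\kappa$, the sample size is therefore determined by the inner products $\sum_dr_d(\lambda,\lambda')$.

### 5.2 A Frank–Wolfe algorithm

Computing $I(t)$ means finding the point of smallest norm in a convex hull. We use the method of Frank and Wolfe (1956) with line search, as in Gilbert (1966). Write
$$U_W(\lambda)=\int k_t(\lambda,\lambda')\,dW(\lambda'),\qquad\mathcal E(W)=\int U_W\,dW,\qquad f_W=\int\frac{dP_\lambda^{\otimes t}}{dP_\theta^{\otimes t}}\,dW(\lambda).$$

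**Algorithm 1.**

1. Start from a Dirac mass $W$ on $\Theta_0$.
2. Find $\lambda\in\Theta_0$ with $U_W(\lambda)<\mathcal E(W)/2$. If there is none, stop.
3. Replace $W$ by the minimiser of $\mathcal E$ on the segment from $W$ to $\delta_\lambda$, and return to step 2.

**Lemma 2.** For any finitely supported $W$, the statistic $E_W=(\inf_{\Theta_0}U_W)^2/T_{f_W}$ is an e-variable for $\mathcal H_0$. Let $\bar k=\sup_{\lambda\in\Theta_0}k_t(\lambda,\lambda)$. Algorithm 1 stops after at most $4\bar ke^{-I(t)}$ updates, and its output satisfies $\mathbb E_\theta[1/E_W]\le4e^{-I(t)}$.

The proof is in Appendix D. The e-variable is exactly valid at every iteration. For Bernoulli data and a prior with $\ell$ atoms, formula (3) evaluates $T_{f_W}$ in $O(\ell^2tD)$ operations from the block averages. No sum over $\{0,1\}^D$ occurs. The algorithm is not polynomial in general, since step 2 is a non-convex search and $\bar k$ can be exponentially large.

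## 6 An application to testing preferences

In Copeland voting, candidate $i$ scores one point for each $j$ with $\lambda_{i,j}>1/2$ and half a point for each tie. The winners are the candidates with the highest score. Let $\Theta_0$ be the set of matrices in $[1/4,3/4]^D$ for which candidate 1 is a winner. Here $\kappa=3$.

Take $N\ge4$ even and $0<\Delta\le1/28$. Under the alternative $\theta$, candidate 1 narrowly loses every duel, with $\theta_{1,j}=1/2-\Delta$. The remaining entries lie in $\{1/4,3/4\}$, and each other candidate wins $(N-2)/2$ of the remaining duels.

**Theorem 6 (Eliminating a Copeland loser).** For this $\Theta_0$, for $\Theta_1=\{\theta\}$ and for $\alpha\le1/16$, we have, up to absolute constant factors,
$$t^\star(\alpha)\asymp1+\frac1{\Delta^2}\Bigg(\sqrt{\frac{\log(1/\alpha)}N}+\frac{\log(1/\alpha)}N\Bigg).$$

The proof is in Appendix E. By Theorems 3 and 4, this is the order of both the optimal cap and the optimal expected stopping time at $\theta$.

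The usual asymptotic value is $\log(1/\alpha)/\inf_\lambda\mathrm{KL}(P_\theta,P_\lambda)$. By Pinsker's inequality, it is at most $\log(1/\alpha)/((N-1)\Delta^2)$. At a fixed level it is thus too small by a factor of order at least $\sqrt N$. The missing term is the one familiar from the detection of dense signals (Ingster and Suslina, 2003).

## 7 Conclusion and future work

In bounded product models, e-power, the chi-square divergence between mixtures and the minimax sample size determine one another up to constants that depend only on $\kappa$. This holds in every dimension and for all composite hypotheses. The link between them is a single transformation of statistics that does not use the unknown parameter.

Several questions remain. We did not optimise the constant $80$, and the construction is not meant to compete with tuned tests in low dimension. The best factor in Theorem 2 lies between $(\sqrt\kappa+1)^2$ and $\lceil80\kappa\rceil$. Our explicit kernel requires one of the hypotheses to be simple, and we know no comparable formula when both are composite. Finally, the proof uses independent blocks fixed in advance, so it does not cover polls that choose the next duel adaptively.

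## Appendix A. Proof of Theorem 1

### A.1 One block

Let $\mathbb H$ be a separable real Hilbert space and let $g\in L^2(R_d;\mathbb H)$. For a block $B=(x_1,\dots,x_m)$, define
$$(Ag)(B)=\Big(\frac{\bar g}{\sqrt2},\ \Big(\frac{g(x_l)}{\sqrt{2m}}\Big)_{l\le m},\ \sqrt\gamma\,(g-g_R)\Big)\in\mathbb H':=\mathbb H\oplus\mathbb H^m\oplus L^2(R_d;\mathbb H).$$
The map $A$ is bounded and linear from $L^2(R_d;\mathbb H)$ to $L^2(R_d^{\otimes m};\mathbb H')$. For real functions, $\langle Ag,Ah\rangle=M_B(g,h)$.

**Lemma 3.** Let $P_d$ be a probability measure with $R_d\le P_d\le\kappa R_d$, and let $B\sim P_d^{\otimes m}$. Then
$$\mathbb E\|Ag\|^2\le\int\|g\|^2dP_d,\qquad\mathbb E\|Ag\|^{-2}\le\Big\|\int g\,dP_d\Big\|^{-2}.$$

*Proof.* Let $\mu=\int g\,dP_d$ and $\mathrm{Var}(g)=\int\|g-\mu\|^2dP_d$. Put $C(g)=\int\|g-g_R\|^2dR_d$. The last two quantities are the minima over $c$ of the integral of $\|g-c\|^2$ under $P_d$ and $R_d$ respectively. Therefore
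$$C(g)\le\mathrm{Var}(g)\le\kappa\,C(g).\tag{6}$$
The first claim follows:
$$\mathbb E\|Ag\|^2=\|\mu\|^2+\Big(\frac1{2m}+\frac12\Big)\mathrm{Var}(g)+\gamma\,C(g)\le\|\mu\|^2+\mathrm{Var}(g).$$

*Reduction to a scalar.* For the second claim, assume $\mu\ne0$ and set $h=\langle g,\mu\rangle/\|\mu\|^2$. Projecting each component of $Ag$ on the direction of $\mu$ gives $\|Ag\|^2\ge\|\mu\|^2M$, where $M=M_B(h,h)$. It suffices to prove $\mathbb E[1/M]\le1$.

The function $h$ has mean one. Let $v$ be its variance. If $v=0$ then $M=1$ almost surely, so assume $v>0$. Set
$$w=v/m,\qquad a=38w,\qquad Y=\bar h,\qquad Z=\overline{|h|}.$$
By (6) and $m-1\ge79\kappa$, we have $\gamma C(h)\ge(m-1)w/(2\kappa)\ge a$. Since $\overline{h^2}\ge Z^2\ge Y^2$, it follows that
$$M\ge Y^2+a,\qquad M\ge Z^2/2+a.\tag{7}$$
If $a\ge1$ we are done, so assume $a<1$.

*A pointwise bound.* Let $z=(Y-1)/(1+a)$. We claim that
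$$\frac1M\le\frac{1-2z+24z^2}{1+a}+\frac{\mathbf 1\{Z<1/2\}}a.\tag{8}$$
The quadratic in (8) is everywhere positive. There are three cases.

- If $Z<1/2$, use $M\ge a$.
- If $z\ge-1/2$, Cauchy–Schwarz gives $(Y^2+a)(1+a)\ge(Y+a)^2=(1+a)^2(1+z)^2$. Hence
$$\frac{1+a}M\le\frac1{(1+z)^2}=1-2z+z^2\Big(\frac2{1+z}+\frac1{(1+z)^2}\Big)\le1-2z+8z^2.$$
- If $z<-1/2$ and $Z\ge1/2$, the second bound in (7) gives
$$\frac{1+a}M\le\frac{1+a}{1/8+a}\le8\le1-2z+24z^2.$$

*The lower tail of $Z$.* We use Bennett's inequality (Bennett, 1962). If $\xi_1,\dots,\xi_m$ are i.i.d., centred, at most $1$ and of variance at most $v$, it states that for $s>0$
$$\mathbb P(\bar\xi\ge s)\le\exp\big(-mv\,\psi(s/v)\big),\qquad\psi(u)=(1+u)\log(1+u)-u.$$
The inequality $\log(1+u)\ge2u/(2+u)$ gives $\psi(u)\ge\frac u2\log(1+u)$.

Take $\xi_l=1-|h(x_l)|/\mathbb E|h|$. Since $\mathbb E|h|\ge1$, its variance is at most $\mathbb Eh^2-1=v$, and $Z<1/2$ implies $\bar\xi>1/2$. Thus
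$$\mathbb P(Z<1/2)\le\Big(1+\frac1{2v}\Big)^{-m/4}\le\Big(1+\frac m{16v}\Big)^{-2}\le256w^2.$$
The middle step is Bernoulli's inequality with exponent $m/8\ge1$.

*Conclusion.* We have $\mathbb Ez=0$ and $\mathbb Ez^2\le w$. Taking expectations in (8) and using $a<1$,
$$\mathbb E\frac1M\le\frac{1+24w}{1+a}+\frac{256w^2}a=1-\frac{14w}{1+a}+\frac{256}{38}\,w\le1-7w+\frac{256}{38}\,w\le1.\qquad∎$$

### A.2 All blocks

Let $n=tD$, and let $A_i$ denote $A$ acting on argument $i$. Set $F_0=f$ and $F_i=A_iF_{i-1}$. Then $F_i$ is a square-integrable, Hilbert-valued function of $(B_1,\dots,B_i,x_{i+1},\dots,x_n)$. We define
$$T_f=\|F_n\|^2.$$
If $f=\prod_i\varphi_i(x_i)$, then $F_n=\bigotimes_i(A\varphi_i)(B_i)$. Formula (3) follows by linearity.

Fix $P\in\mathcal P$. The blocks are independent, and we draw the remaining arguments $x_i$ independently from the corresponding marginals of $P$. The first part of Lemma 3, applied with all other variables fixed, gives $\mathbb E\|F_i\|^2\le\mathbb E\|F_{i-1}\|^2$. Hence $\mathbb E_PT_f\le\mathbb E_Pf^2$.

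For the second inequality, let $\Gamma_i(B_1,\dots,B_i)$ be the integral of $F_i$ over $x_{i+1},\dots,x_n$. Then $\Gamma_0=\mathbb E_Pf$ and $\|\Gamma_n\|^2=T_f$.

Fix $B_1,\dots,B_{i-1}$, and let $g(x_i)$ be the integral of $F_{i-1}$ over $x_{i+1},\dots,x_n$. The mean of $g$ is $\Gamma_{i-1}$. Since $A_i$ is bounded and linear, it commutes with integration over the other arguments, so $\Gamma_i=(Ag)(B_i)$. Lemma 3 gives
$$\mathbb E\big[\|\Gamma_i\|^{-2}\mid B_1,\dots,B_{i-1}\big]\le\|\Gamma_{i-1}\|^{-2}.$$
Iterating from $i=n$ down to $i=1$ yields $\mathbb E_P[1/T_f]\le(\mathbb E_Pf)^{-2}$. ∎

## Appendix B. Proof of Lemma 1

Write $\mu_1(f)=\inf_\theta\mathbb E_\theta f$ and $\mu_2(f)=\sup_\lambda\mathbb E_\lambda f^2$. If $\mu_1(f)>0$, then $\mu_2(f)>0$, because the laws are equivalent. For any priors,
$$\mu_1(f)^2\le\Big(\int fp_1\Big)^2\le\int f^2p_0\int\frac{p_1^2}{p_0}\le\mu_2(f)\int\frac{p_1^2}{p_0}.$$
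So the ratio in the lemma is at most $e^{\chi(t)}$.

For the converse we use the minimax theorem of Fan (1953). Let $\mathcal F$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal C$ be convex. Suppose the real function $\Phi(f,c)$ is concave and upper semicontinuous in $f$, and convex in $c$. Then $\max_f\inf_c\Phi=\inf_c\max_f\Phi$.

Take $\mathcal F=\{f:0\le f\le\kappa^{tD}\}$, which is weakly compact in $L^2(R^{\otimes t})$. Let $\mathcal C$ be the set of pairs of finitely supported priors, and set
$$\Phi(f,(W_0,W_1))=2\int fp_1-\int f^2p_0.$$
This function is affine in the priors. It is concave and norm-continuous in $f$, hence weakly upper semicontinuous. Its maximum over $f$ is $\int p_1^2/p_0$, attained at $p_1/p_0\in\mathcal F$.

There is therefore an $f$ with $2\mu_1(f)-\mu_2(f)=e^{\chi(t)}$. In particular $\mu_1(f)>0$, and
$$\frac{\mu_1(f)^2}{\mu_2(f)}\ge2\mu_1(f)-\mu_2(f)=e^{\chi(t)}.$$

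Multiplying maximisers evaluated on disjoint samples gives $\chi(s+t)\ge\chi(s)+\chi(t)$. Since $\chi\ge0$, it is also non-decreasing. ∎

## Appendix C. Proof of Theorem 4

**Lower bound.** Suppose $\bar\tau=\sup_\theta\mathbb E_\theta\tau$ is finite, and let $n=\lfloor4\bar\tau\rfloor$. Markov's inequality gives $P_\theta(\tau>n)\le1/4$. Consider the capped test that rejects $\mathcal H_0$ when the sequential test has done so by time $n$. It has level $\alpha$ and power at least $3/4-\alpha\ge1/2$. Theorem 3 gives $t^\star(\alpha)\le2n\le8\bar\tau$.

**Upper bound.** For $j\ge0$, set
$$t_j=2^jt^\star(1/16),\qquad\eta_j=e^{-\chi(t_j)/2},\qquad Z_j=\eta_jS_{t_j}.$$
By superadditivity $\eta_j\le4^{-2^j}$, so $\sum_j\eta_j<1$. By (4),
$$\mathbb E_\lambda Z_j\le\eta_j\quad(\lambda\in\Theta_0),\qquad\mathbb E_\theta[1/Z_j]\le\eta_j\quad(\theta\in\Theta_1).$$
Define
$$E_t=\sum_{j:\,mt_j\le t}Z_j,\qquad E'_t=\sum_{j:\,mt_j\le t}\frac1{Z_j}.$$
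Both sequences are adapted and non-decreasing. Their limits have expectation at most one on $\mathcal H_0$ and $\mathcal H_1$ respectively, so they are e-processes.

Fix $\alpha\le1/16$, and let $j$ be the first index with $t_j\ge4t^\star(\alpha)$. Since $t_0\le t^\star(\alpha)$, we have $t_j<8t^\star(\alpha)$. For $i\ge0$, superadditivity gives $\eta_{j+i}\le\alpha^{2\cdot2^i}$. Therefore
$$P_\theta(\tau_\alpha>mt_{j+i})\le P_\theta(Z_{j+i}<1/\alpha)\le\frac{\eta_{j+i}}\alpha\le16^{-2^i}.$$
Summing these tails,
$$\mathbb E_\theta\tau_\alpha\le mt_j\Big(1+\sum_{i\ge0}2^i\,16^{-2^i}\Big)\le\frac98\,mt_j\le9m\,t^\star(\alpha).$$
The same argument with $1/Z_j$ in place of $Z_j$ bounds $\mathbb E_\lambda\tau'_\alpha$. ∎

## Appendix D. Proof of Lemma 2

We have $\mathbb E_\lambda f_W=U_W(\lambda)\ge\kappa^{-tD}$ and $\mathbb E_\theta f_W^2=\mathcal E(W)$. Put $u=\inf_{\Theta_0}U_W>0$. Theorem 1 gives
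$$\mathbb E_\lambda E_W\le\frac{u^2}{U_W(\lambda)^2}\le1,\qquad\mathbb E_\theta[1/E_W]\le\frac{\mathcal E(W)}{u^2}.$$
At termination $u\ge\mathcal E(W)/2$, so the second bound is at most $4/\mathcal E(W)\le4e^{-I(t)}$.

Consider one update. Abbreviate $\mathcal E=\mathcal E(W)$, $U=U_W(\lambda)<\mathcal E/2$ and $k=k_t(\lambda,\lambda)$. The new value $\mathcal E_+$ is the minimum over $s\in[0,1]$ of
$$(1-s)^2\mathcal E+2s(1-s)U+s^2k.$$

If $k<U$, then $\mathcal E_+\le k<\mathcal E/2$, so $1/\mathcal E_+-1/\mathcal E\ge1/(2k)$.

If $k\ge U$, the minimiser is $s=(\mathcal E-U)/(\mathcal E+k-2U)\in(0,1]$, and $\mathcal E_+=(\mathcal Ek-U^2)/(\mathcal E+k-2U)$. Hence
$$\frac1{\mathcal E_+}-\frac1{\mathcal E}=\frac{(\mathcal E-U)^2}{\mathcal E(\mathcal Ek-U^2)}\ge\frac1{4k}.$$

Each update thus increases $1/\mathcal E$ by at least $1/(4\bar k)$. Since $0<1/\mathcal E\le e^{-I(t)}$ throughout, there are at most $4\bar ke^{-I(t)}$ updates. ∎

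## Appendix E. Proof of Theorem 6

Put $x=t\Delta^2$ and $\sigma^2=1/4-\Delta^2\in[1/5,1/4]$. For $j\ge2$, write $\delta_j=\lambda_{1,j}-\theta_{1,j}$. We show that, for absolute constants $c,C>0$,
$$I(t)\le\log4+CN\min\{x,x^2\}\quad(t\ge1),\qquad I(t)\ge cN\min\{x,x^2\}\quad(t\ge2).\tag{9}$$
For $\alpha\le1/16$ we have $\log(1/\alpha)-\log4\ge\frac12\log(1/\alpha)$. So (9) shows that the first $t$ with $I(t)\ge\log(1/\alpha)$ has the stated order, and Theorem 5 concludes.

**Upper bound on $I$.** Keep the duels that do not involve candidate 1 as in $\theta$. Draw the $\delta_j$ independently, equal to $2\Delta$ with probability $3/4$ and to $-6\Delta$ otherwise. They are centred, and all entries stay in $[1/4,3/4]$.

Since $N-1$ is odd, candidate 1 wins at least $N/2$ duels with probability at least $1/2$. Every other candidate scores at most $N/2$, so on this event the matrix lies in $\Theta_0$. Let $W$ be the law conditioned on the event. As $k_t\ge0$,
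$$\iint k_t\,dW\,dW\le4\Big(\mathbb E\exp(t\delta\delta'/\sigma^2)\Big)^{N-1},$$
where $\delta,\delta'$ are independent unconditioned copies of $\delta_2$. The variable $t\delta\delta'/\sigma^2$ is centred and at most $180x$ in absolute value. By this bound and Hoeffding's lemma, the logarithm of the expectation is at most $\min\{180x,(180x)^2/2\}$.

**Lower bound on $I$.** The average Copeland score is $(N-1)/2$. Every $\lambda\in\Theta_0$ therefore has $\delta_j\ge\Delta$ for at least $(N-1)/2$ indices $j$. For $t\ge2$, define
$$V_j=\frac1{\Delta^2\binom t2}\sum_{s<s'}(X^s_{1,j}-\theta_{1,j})(X^{s'}_{1,j}-\theta_{1,j}),\qquad f=\prod_{j=2}^N(1+x^2V_j).$$
The $V_j$ are independent, with
$$\mathbb E_\lambda V_j=\frac{\delta_j^2}{\Delta^2},\qquad\mathbb E_\theta V_j=0,\qquad\mathbb E_\theta V_j^2=\frac{\sigma^4}{\Delta^4\binom t2}\le\frac1{4x^2}.$$
Hence $\mathbb E_\lambda f\ge(1+x^2)^{(N-1)/2}$ on $\Theta_0$, and $\mathbb E_\theta f^2\le(1+x^2/4)^{N-1}$. Lemma 1, applied to $I=\chi'$, gives
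$$I(t)\ge(N-1)\log\frac{1+x^2}{1+x^2/4}\ge(N-1)\frac{3x^2}{4(1+x^2)}.$$

For $x\le2$, this is at least $3(N-1)x^2/20$. For $x>2$, let $t_1=\lceil\Delta^{-2}\rceil$, so that $t_1\Delta^2\in[1,2]$. Superadditivity gives
$$I(t)\ge\lfloor t/t_1\rfloor\,I(t_1)\ge\frac x4\cdot\frac{3(N-1)}{20}.$$
This proves (9). ∎
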